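# Error Bounds for Nearly Product-form Random Walks that Are Uniform in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the approximation of nearest-neighbor random walks in an orthant or a box by a geometric product form. We show that the error is at most linear in closed-form defects of the balance equations, provided these are small. The constants depend only on bounds on the local structure of the walk and of the product form. They do not depend on the distance to instability, the buffer sizes or the dimension. No monotonicity is assumed, and positive recurrence is part of the conclusion.

In particular, take a product-form network with finite-range interactions on a lattice, in which neighboring states communicate at rates bounded from below and all stations are comparably close to saturation. If its boundary rates change by at most a small constant ε, it remains stable and every mean queue length changes by a relative amount O(ε).

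## 1 Introduction

We consider a random walk $R$ whose coordinates are the queue lengths at $d$ stations with finite or infinite buffers. Its transition rates are translation invariant away from the boundary. The quantity of interest is $\mathcal F=\sum_n\pi(n)F(n)$, where $\pi$ is the stationary distribution. Since $\pi$ is rarely known, it is commonly replaced by a product form $\bar\pi$, for instance that of a walk $\bar R$ with different boundary rates.

Goseling, Boucherie and van Ommeren [12] bound the resulting error in the quarter-plane by a linear program, which automates van Dijk's Markov reward approach [9]. The program treats one instance at a time. It comes with no guarantee that a small perturbation gives a small error, and in their main example it becomes infeasible for the mean queue length above load one half. They name higher dimensions, bounded state spaces and the choice of the perturbed system as directions for further work.

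Behind these lies a basic question: does a product-form approximation remain accurate as the load tends to one, the buffers grow and the network grows? In these regimes the relaxation time can diverge, and even the stability of $R$ is in doubt. In arbitrary dimension, stability is undecidable in general [11].

The *main contribution* of this paper is an affirmative answer for walks close to product form. We associate with each station $i$ a defect $\varepsilon_i$, given in closed form by the rates of $R$ and by $\bar\pi$. Assume that each event involves a bounded number of stations, that each station has bounded total rate, that neighboring states are joined by short paths with rates bounded from below, and that successive probabilities under $\bar\pi$ have bounded ratios. With constants depending only on these bounds, we prove the following.

1. If $(\sum_i\varepsilon_i^2)^{1/2}$ is small, then $R$ is positive recurrent, and the error in every performance measure is at most $C(\sum_i\varepsilon_i^2)^{1/2}$ standard deviations (Theorem 1).
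2. If the interactions have finite range on a lattice, it suffices that $\max_i\varepsilon_i$ is small. The error at a station is then governed by the defects near it (Theorem 2).
3. In such a network with comparable loads, a small boundary perturbation of a product-form walk, of size $\varepsilon$, preserves stability and gives relative error $O(\varepsilon)$ in every mean queue length (Theorem 3).

For the main example of [12] we also prove a matching lower bound. The constants are not evaluated numerically.

The method of [12] was extended to higher dimensions by Bai and Goseling [1], who also bound the bias terms under a negative drift condition [2]. Continuity and analyticity of $\pi$ follow from Lyapunov functions [10], on neighborhoods that depend on those functions. Birrell and Rey-Bellet [4] bound perturbation errors through functional inequalities, whose constants diverge here in heavy traffic. Perturbation bounds that are uniform in the size of a system are known for lattice models with a uniform gap or rapid mixing [5, 7, 18]; see also [14]. In our setting the gap tends to zero while the admissible perturbation does not.

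For reflected Brownian motion, Harrison and Williams [13] characterize exact product form by a skew-symmetry condition on pairs of faces. Our defects of pairs of stations measure the failure of its lattice analogue. The sensitivity analysis of [15] and the dimension-free convergence rates of [3] need a Lipschitz or monotone reflection map, which we do not assume. Dai, Glynn and Xu [8] obtain an asymptotic product form in the opposite regime of widely separated loads.

Our proof is a weighted energy estimate. Conjugation by a weight goes back to Combes and Thomas [6], and a small shift away from the energy space to Meyers [16]. Weights on a graded orthogonal decomposition were used for non-reversible particle systems by Sethuraman, Varadhan and Yau [17].

Section 2 gives the model and Section 3 a motivating example. The main results are proved in Section 4. Section 5 treats boundary perturbations, bias terms and lower bounds. Section 6 contains examples and Section 7 a discussion.

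## 2 Preliminaries

### 2.1 Model

Fix an integer $K\ge2$. The positive constants $c$, $C$ and those in $O(\cdot)$ depend only on $K$, and may change from line to line.

Station $i$ has levels $S_i=\{0,\dots,N_i\}$ with $1\le N_i\le\infty$, and $S=\prod_{i=1}^dS_i$. A level $n\in S_i$ is *inner* if $K\le n\le N_i-K$. The other levels form the *boundary layer*. An edge $(n,n+1)$ is inner if both its ends are. The walk $R$ has generator
$$Lf(n)=\sum_\alpha p_\alpha(n)\big(f(n+u_\alpha)-f(n)\big),$$
a finite sum over *events* $\alpha$. A discrete-time walk with transition matrix $P$ corresponds to $L=P-I$.

**Assumption 1.** $R$ is irreducible. Each event $\alpha$ has a set $I_\alpha$ of at most $K$ stations, and $u_\alpha\in\{-1,0,1\}^d$ vanishes outside $I_\alpha$. The rate $p_\alpha(n)\ge0$ depends only on the levels in $I_\alpha$, does not distinguish between inner levels of a station, and vanishes if $n+u_\alpha\notin S$. Writing $|p_\alpha|$ for the supremum norm, $\sum_{\alpha:\,i\in I_\alpha}|p_\alpha|\le K$ for all $i$.

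**Assumption 2.** For each $i$ there is a set $E_i$ of at most $K$ events, and each event lies in at most $K$ of these sets. Any two states $n$ and $n+e_i$ are joined by a path of at most $K$ transitions of events in $E_i$. Each of these has rate at least $1/K$ and may be traversed in either direction.

Assumption 2 holds, for example, if every station has external arrivals at rate at least $1/K$.

**Assumption 3.** The probability distribution $\bar\pi=\prod_i\bar\pi_i$ has ratios $w_i(n)=\bar\pi_i(n+1)/\bar\pi_i(n)\in[1/K,K]$. On inner edges they equal a constant $r_i\in[1/K,K]$.

Assumptions 1–3 are in force throughout. The distance to saturation is measured by
$$\delta_i=|1-r_i|+1/N_i,\qquad \delta=\min_i\delta_i,\qquad \varrho=\max_i\delta_i/\delta .$$
No lower bound on $\delta$ is imposed. The next assumption is used only where stated. It is automatic if $d\le K$.

**Assumption 4.** The stations are distinct points of $\mathbb Z^D$, with $D\le K$, and each $I_\alpha$ has diameter at most $K$ in the maximum norm.

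### 2.2 Problem statement

Inner products, norms and adjoints refer to $\ell^2(\bar\pi)$, and $\bar E$ is expectation under $\bar\pi$. For a nonempty set $U$ of stations, with marginals $\pi_U$ and $\bar\pi_U$, we want to bound
$$\chi_U=\|\pi_U/\bar\pi_U-1\|.$$
This is the smallest number such that $|\mathcal F-\bar EF|\le\chi_U\|F-\bar EF\|$ for every $F\in\ell^2(\bar\pi)$ that depends only on the stations in $U$.

Let $\nabla_if(n)=f(n+e_i)-f(n)$, with value $0$ if $n_i=N_i$. Put $\nabla_J=\prod_{i\in J}\nabla_i$ and $\|\nabla f\|^2=\sum_i\|\nabla_if\|^2$. We use Assumption 2 only through the inequality
$$\|\nabla f\|^2\le C\,\mathcal E(f),\qquad \mathcal E(f)=\tfrac12\sum_{n,\alpha}\bar\pi(n)p_\alpha(n)\big(f(n+u_\alpha)-f(n)\big)^2. \tag{1}$$
To obtain it, apply Cauchy–Schwarz along the paths. Along a path $\bar\pi$ changes by at most a factor $C$, and each transition is used by at most $C$ pairs $(i,n)$.

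### 2.3 Defects of a product form

For a nonempty set $J$ of stations and levels $n_i<N_i$, $i\in J$, define
$$\varphi_{J,n}(x)=\prod_{i\in J}\Big(\mathbf 1[x_i>n_i]-\sum_{m>n_i}\bar\pi_i(m)\Big),\qquad v_J(n)=\frac{\bar E[L\varphi_{J,n}]}{\bar\pi_J(n)}. \tag{2}$$
Thus $v_{\{i\}}(n)$ is the normalized net flow across an edge of station $i$. The function $v_J$ vanishes unless $J\subset I_\alpha$ for some $\alpha$. By Lemma 4 below, all $v_J$ vanish if and only if $\bar\pi$ is stationary for $R$.

Let $\Delta_J=\sup|v_J|$. Put $\omega_J=1$ if $|J|=1$, and $\omega_J=\max_{i\in J}\delta_i$ otherwise. The *defect* of station $i$ is
$$\varepsilon_i=\frac1\delta\sum_{J\ni i}\omega_J\Delta_J .$$
The defect seen from $U$ is $\varepsilon(U)$, where
$$\varepsilon(U)^2=\sum_i\varepsilon_i^2\,e^{-\gamma\sqrt{\operatorname{dist}(i,U)}} .$$
The constant $\gamma>0$ is fixed in Section 4 and depends only on $K$. If $U$ consists of all stations, this reads $\varepsilon(U)^2=\sum_i\varepsilon_i^2$ and needs no geometry.

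## 3 Motivating example

Consider the walk with joint departures from [12]. Each of two queues has arrivals at rate $\lambda$. If both are nonempty, they are served together at rate $\mu=1-2\lambda$. A queue that is alone is served at rate $\mu^*$. For $\mu^*=\mu/2$ and $\lambda<\mu$, the stationary distribution is
$$\bar\pi(n)=(1-r)^2r^{n_1+n_2},\qquad r+r^2=2\lambda/\mu .$$
For general $\mu^*$ put $q=\mu/2-\mu^*$. Here $\delta=1-r$. Only the changed transitions contribute to (2), and they give
$$v_{\{1\}}=v_{\{2\}}=qr\delta,\qquad v_{\{1,2\}}=-2qr^2,\qquad \varepsilon_1=\varepsilon_2=|q|(r+2r^2). \tag{3}$$

We therefore aim for an error $O(|q|)$ as $\delta\to0$. The residual $L^*1$ has norm of order $|q|\delta$, and the Poincaré constant of $\bar\pi$ is of order $\delta^{-2}$. This suggests only $|q|/\delta$.

Measuring test functions by $\|\nabla f\|$ does better, but not well enough. The pair defect acts through
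$$\bar E[\nabla_1\nabla_2f]=(\delta/r)^2\big(f(0,0)-\bar Ef(0,n_2)-\bar Ef(n_1,0)+\bar Ef\big).$$
This involves the value of $f$ at a single point, which in two dimensions is controlled by the energy only up to a logarithmic loss. We will ask slightly more smoothness of $f$, and slightly less of $\pi/\bar\pi$, in a way whose cost does not grow with $d$.

## 4 An energy approach to error bounds

We first study a single station. We then split $L$ into a coercive part and a part carrying the defects, and construct a weight under which the second part is small.

### 4.1 A single station

In this subsection we drop the index $i$, so that $\delta$ means $\delta_i$, and we write $\nu=\bar\pi_i$. For a function $v$ with $v(N)=0$,
$$\nu(n)\nabla^*v(n)=\nu(n-1)v(n-1)-\nu(n)v(n),$$
where the first term is absent at $n=0$. Let $A=\nabla^*\nabla$.

**Lemma 1.** *For all $f\in\ell^2(\nu)$:*

*(a)* $\delta\|f-\bar Ef\|\le C\|\nabla f\|$;

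*(b)* $\sup_n\nu(n)f(n)^2\le C\|f\|\,(\|\nabla f\|+\delta\|f\|)$;

*(c)* $\|\nabla\nabla f\|\le C\|Af\|$.

*Proof.* Up to constant factors, $\nu(n)$ is proportional to $r^n$. For (a) and (b) we may assume that it is exactly so.

(a) Let $r\le1$; otherwise reverse the order of the levels. Then $\sum_{m>n}\nu(m)\le2\nu(n)/\delta$. With $g=f-f(0)$,
$$\|g\|^2=\sum_n\nabla(g^2)(n)\sum_{m>n}\nu(m)\le C\delta^{-1}\|\nabla f\|\,\|g\|.$$

(b) The function $y=\nu f^2$ has infimum at most $\|f\|^2/N$. Its increments satisfy
$$|\nabla y(n)|\le\nu(n)\big(|r-1|f(n+1)^2+|\nabla f(n)|\,|f(n)+f(n+1)|\big).$$
Sum over $n$ and use $\sup y\le\inf y+\sum|\nabla y|$.

(c) Put $g=\nabla f$. For $n<N$,
$$\nabla g(n)=-Af(n+1)+(1/w(n)-1)g(n).$$
On inner edges the last coefficient is $O(\delta)$, and $\delta\|\nabla f\|\le C\|Af\|$ by (a). On each of the at most $2K$ other edges use
$$\nu(n)g(n)=-\sum_{m\le n}\nu(m)Af(m)=\sum_{m>n}\nu(m)Af(m).$$
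One of these sums has at most $K$ terms, so $\nu(n)g(n)^2\le C\|Af\|^2$. ∎

Let $\kappa_j=2^j\delta$, and let $P_0$ be the projection onto constants. Let $P_1$ be the spectral projection of $A^{1/2}$ on $(0,\kappa_1]$, and for $j\ge2$ let $P_j$ be that on $(\kappa_{j-1},\kappa_j]$. By Lemma 1(a),
$$c\kappa_j\|f\|\le\|\nabla f\|\le\kappa_j\|f\|\qquad\text{on the range of }P_j,\ j\ge1.$$
Since $\|A\|\le C$, we have $\kappa_j\le C$ whenever $P_j\ne0$. In products of operators, a function stands for multiplication by that function.

**Lemma 2.** *Let $v(N)=0$ and $\sup|v|+\sum_n|\nabla v(n)|\le1$. For $\sigma,\tau\in\{0,1\}$,*
$$\|P_j(\nabla^*)^\sigma v\nabla^\tau P_k\|\le C\kappa_j^\sigma\kappa_k^\tau\,2^{-|j-k|/2}.$$
*The operator is zero if $(\sigma,j)=(1,0)$ or $(\tau,k)=(1,0)$.*

*Proof.* The last statement holds because $\nabla1=0$. By taking adjoints we may assume $j\le k$, and the case $k=0$ is trivial.

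Call $z$ *$\kappa$-regular* if $\|z\|\le C$ and $\|\nabla z\|\le C\kappa$. If $\kappa\ge\delta$, Lemma 1(b) then gives $\nu(n)z(n)^2\le C\kappa$ for all $n$.

Take unit vectors $g$ and $f$ in the ranges of $P_j$ and $P_k$. Put $x=\kappa_j^{-\sigma}\nabla^\sigma g$ and $y=\kappa_k^{-\tau}\nabla^\tau f$. By Lemma 1(c), $x$ is $\kappa_j$-regular. If $\tau=1$, then $\kappa_ky=\nabla z$ with $z=f$. If $\tau=0$, then $\kappa_ky=\nabla^*z$ with $z=\kappa_k\nabla A^{-1}f$. In both cases $z$ is $\kappa_k$-regular.

From $\nabla(vx)(n)=v(n)\nabla x(n)+x(n+1)\nabla v(n)$ we obtain
$$\sum_{n<N}\nu(n)\,|\nabla(vx)(n)|\,\big(|z(n)|+|z(n+1)|\big)\le C\kappa_j+C\sqrt{\kappa_j\kappa_k}\le C\sqrt{\kappa_j\kappa_k}.$$
This bounds $|\langle vx,\nabla^*z\rangle|$. For $\langle vx,\nabla z\rangle=\langle\nabla^*(vx),z\rangle$, note that when the edge $(n-1,n)$ is inner,
$$\nabla^*(vx)(n)=-\nabla(vx)(n-1)+(1/r-1)(vx)(n-1).$$
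The last term contributes $O(\delta)$. Each of the at most $2K+1$ remaining levels contributes $O(\sqrt{\kappa_j\kappa_k})$, by the pointwise bounds. In both cases, therefore, $|\langle x,vy\rangle|\le C\sqrt{\kappa_j/\kappa_k}$. ∎

Let $V$ be the space of bounded $v$ with $v(N)=0$ for which $\nabla^*v$ is constant on $K<n<N-K$. On that range $v(n)=v(n-1)/r-\text{const}$. Hence $v$ is monotone on $K\le n<N-K$, and constant there if $N=\infty$. It follows that $\dim V\le2K+2$ and $\sum|\nabla v|\le C\sup|v|$. So Lemma 2 applies to $v\in V$, with an extra factor $\sup|v|$.

**Lemma 3.** *Let $H$ be the set of inner levels or a single level of the boundary layer. Let $Tf(n)=\mathbf 1_H(n)f(n+u)$, where $u\in\{-1,0,1\}$ and $H+u$ consists of levels. Then*
$$T=t+v\nabla+\nabla^*v'+\nabla^*v''\nabla,$$
*where $t=\bar E[T1]$ and the functions $v,v',v''\in V$ are bounded by $C$.*

*Proof.* For a level $\ell$, the equation $\nabla^*v_\ell=\mathbf 1_{\{\ell\}}-\nu(\ell)$ is solved by
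$$v_\ell(n)=\frac{\nu(\ell)}{\nu(n)}\sum_{m\le n}\nu(m)\quad(n<\ell),\qquad v_\ell(n)=-\frac{\nu(\ell)}{\nu(n)}\sum_{m>n}\nu(m)\quad(n\ge\ell). \tag{4}$$
In both sums $m+\ell-n$ is a level, and $\nu(\ell)\nu(m)\le C\nu(n)\nu(m+\ell-n)$. Thus $|v_\ell|\le C$.

The functions $T1$ and $T^*1$ have mean $t$, are bounded by $K$, and are constant on $K<n<N-K$. Bounded combinations of at most $2K+2$ of the $v_\ell$ therefore give $v,v'\in V$ with $\nabla^*v=T^*1-t$ and $\nabla^*v'=T1-t$. Put $v''(n)=v(n)-T(n,n+1)$, which also lies in $V$.

Let $Z$ be the difference of the two sides of the claimed identity. It is tridiagonal with zero superdiagonal, and $Z1=Z^*1=0$. Hence $Zf(n)=z(n)(f(n-1)-f(n))$ for some $z$. Applying $\bar E[Zf]=0$ to the indicator of $\{m:m\ge n\}$ gives $z(n)=0$. ∎

### 4.2 Splitting the generator

An *elementary operator* is a tensor product whose factors are the identity, $v\nabla$, $\nabla^*v$ or $\nabla^*v\nabla$, each with its own $v\in V$ satisfying $\sup|v|\le1$. It has a *left derivative* at each station whose factor begins with $\nabla^*$. It has a *right derivative* at each station whose factor ends with $\nabla$.

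**Lemma 4.** *We have $L=G+B$, with the following properties.*

*(a) $B=\sum_Jv_J\nabla_J$. Each $v_J\nabla_J$ is a combination of at most $C$ elementary operators, with coefficients at most $\Delta_J$ in absolute value. Their factors are $v\nabla$ on $J$ and the identity elsewhere.*

*(b) $G=\sum_\beta c_\beta T_\beta$. Each $T_\beta$ is elementary, acts on the set $I_\beta$ of some event, and has both a left and a right derivative. Moreover $\sum_{\beta:\,i\in I_\beta}|c_\beta|\le C$ for all $i$.*

*Proof.* Let $L_\alpha$ be the part of $L$ due to event $\alpha$. It is a combination of at most $C$ tensor products of operators from Lemma 3, with coefficients at most $|p_\alpha|$ in absolute value. Expand each factor by that lemma.

The terms without a right derivative sum to an operator $t_\alpha+\sum_J\nabla_J^*v'_J$. All other terms annihilate constants, and $L_\alpha1=0$. Hence $t_\alpha+\sum_J\nabla_J^*v'_J$ vanishes as a function. Pairing it with $1$ gives $t_\alpha=0$. Pairing it with $\varphi_{J,n}$ gives $\bar\pi_J(n)v'_J(n)=0$. So these terms cancel.

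The terms with both kinds of derivative form $G$. The remaining ones sum to $\sum_J\tilde v_J\nabla_J$, with $\tilde v_J\in\bigotimes_{i\in J}V_i$. Since $G^*1=0$, we get $\bar E[L\varphi_{J,n}]=\bar\pi_J(n)\tilde v_J(n)$. Thus $\tilde v_J=v_J$.

Finally, choose interpolation nodes for $V_i$ that maximize the absolute value of the interpolation determinant. By Cramer's rule, the Lagrange basis is bounded by $1$. Expanding $v_J$ in products of these bases proves (a). ∎

**Lemma 5.** *There is $c_1>0$, depending only on $K$, such that $-\langle f,Gf\rangle\ge2c_1\|\nabla f\|^2$ whenever $\max_i\varepsilon_i\le c$.*

*Proof.* For an operator $M$ with $M1=0$ put
$$\Gamma_M(n)=\big(M(f^2)-2fMf\big)(n)=\sum_{n'}M(n,n')\big(f(n')-f(n)\big)^2.$$
Our operators are bounded on $\ell^1(\bar\pi)$ as well, so $\bar E[G(f^2)]=0$. Consequently
$$-\langle f,Gf\rangle=\tfrac12\bar E\Gamma_G=\mathcal E(f)-\tfrac12\bar E\Gamma_B.$$
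Writing each difference across a unit cube as a sum along its edges gives
$$|\bar E\Gamma_B|\le C\sum_J\Delta_J\sum_{i\in J}\|\nabla_if\|^2\le C\max_i\varepsilon_i\,\|\nabla f\|^2.$$
Now use (1). ∎

### 4.3 Weighting the estimate

Fix $U$. We suppose that either $U$ consists of all stations or Assumption 4 holds. In the first case put $\Phi=0$. In the second, for a set $X$ of stations, put
$$\Phi(X)=\sum_{x\in\mathbb Z^D}\Big[\psi\big(\operatorname{dist}(x,X\cup U)\big)-\psi\big(\operatorname{dist}(x,U)\big)\Big],\qquad\psi(t)=(1+t)^{1/2-D}.$$
Adding a station close to $X\cup U$ increases $\Phi$ little, and adding a remote one increases it much.

**Lemma 6.** *$\Phi$ is finite and increasing, and vanishes on subsets of $U$. Moreover:*

*(a) if $X$ and $X'$ both meet $I_\alpha$ and agree outside it, then $|\Phi(X)-\Phi(X')|\le C$;*

*(b) $\Phi(X\cup\{i\})-\Phi(X)\ge c_0\sqrt{\operatorname{dist}(i,X\cup U)}$, where $c_0>0$ depends only on $K$.*

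*Proof.* Only the second case needs proof. If $l\in X\cup U$, adding $i$ raises the term of $x$ by at most $|\psi(|x-i|)-\psi(|x-l|)|$. This is summable in $x$, which gives finiteness. For $|i-l|\le K$ it is at most $C(1+|x-l|)^{-1/2-D}$. In (a), both values are therefore within $C$ of $\Phi(X\cup I_\alpha)$.

For (b) let $\rho=\operatorname{dist}(i,X\cup U)\ge1$. There are at least $c\rho^D$ points within distance $\rho/3$ of $i$. Each of their terms rises by at least $\psi(\rho/3)-\psi(2\rho/3)\ge c\rho^{1/2-D}$. ∎

From now on $j,k\in\{0,1,\dots\}^d$, with $|j-k|=\sum_i|j_i-k_i|$ and $X(j)=\{i:j_i>0\}$. Let $P_j=\bigotimes_iP^{(i)}_{j_i}$, where $P^{(i)}_m$ are the projections of station $i$. Put $a_i(j)=2^{j_i}\delta_i\mathbf 1[j_i>0]$. Then
$$c\sum_ja_i(j)^2\|P_jf\|^2\le\|\nabla_if\|^2\le\sum_ja_i(j)^2\|P_jf\|^2. \tag{5}$$
In particular, $\delta\|f\|\le C\|\nabla f\|$ if $\bar Ef=0$. For $0<s\le1/5$ define
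$$\theta(j)=\max_{i\in U}j_i+\sum_{i\notin U}j_i,\qquad \Theta(j)=\theta(j)+\Phi(X(j)),\qquad W=\sum_j2^{s\Theta(j)}P_j .$$
Only finitely many $P_j$ are nonzero. So $W$ is bounded, self-adjoint and invertible, and $W1=1$. Write $\hat M=WMW^{-1}$, so that $P_j\hat MP_k=2^{s(\Theta(j)-\Theta(k))}P_jMP_k$.

Set $\gamma=c_0s$ and $\eta=\max\{\varepsilon(U),\max_i\varepsilon_i\}$.

**Lemma 7.** *If $s\le c$, then*
$$|\langle g,(\hat G-G)f\rangle|\le Cs\,\|\nabla g\|\,\|\nabla f\|, \tag{6}$$
$$|\langle g,\hat Bf\rangle|\le C_s\big(\delta\,\varepsilon(U)\|g\|+\eta\|\nabla g\|\big)\|\nabla f\|, \tag{7}$$
*where $C_s$ depends only on $K$ and $s$.*

*Proof.* We use Schur's test in the following form. The kernel $2^{-a|j-k|}$, restricted to pairs that agree outside a fixed set of at most $K$ stations, has $\ell^2$ operator norm bounded in terms of $a>0$ and $K$.

*The coercive part.* Let $T_\beta$ have a left derivative at $i$ and a right derivative at $i'$. If $P_jT_\beta P_k\neq0$, then $j$ and $k$ agree outside $I_\beta$, and both $X(j)$ and $X(k)$ meet $I_\beta$. Lemmas 2 and 6(a) give
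$$\|P_jT_\beta P_k\|\le Ca_i(j)a_{i'}(k)2^{-|j-k|/2},\qquad|\Theta(j)-\Theta(k)|\le C|j-k|.$$
Here any further factors $\kappa$ from Lemma 2 have been bounded by $C$. For $s\le c$ it follows that
$$|2^{s(\Theta(j)-\Theta(k))}-1|\le Cs\,2^{|j-k|/4}.$$
By Schur's test and (5), $|\langle g,(\hat T_\beta-T_\beta)f\rangle|\le Cs\|\nabla_ig\|\|\nabla_{i'}f\|$. Summing over $\beta$, with Cauchy–Schwarz and Lemma 4(b), proves (6).

*A single defect.* Let $\mathcal N_i$ be the union of the sets $I_\alpha$ containing $i$, enlarged by all of $U$ if that union meets $U$. Define
$$m_i(j)=\max_{l\in\mathcal N_i}j_l,\qquad b_i(j)=2^{m_i(j)}\,2^{-s[\Phi(X(j)\cup\{i\})-\Phi(X(j))]}.$$
With $B_J=v_J\nabla_J$, we claim that
$$\|P_j\hat B_JP_k\|\le C\omega_J\Delta_J\,2^{-s|j-k|/2}\sum_{i\in J}b_i(j)a_i(k). \tag{8}$$

The block vanishes unless $j=k$ outside $J$ and $k_i>0$ for all $i\in J$. In that case $X(k)=X(j)\cup J$. Since $\Phi$ is increasing, its share of the weight is at most the second factor of $b_i(j)$, for every $i\in J$. Also $\theta(j)-\theta(k)\le|j-k|$. For $|J|=1$, (8) now follows from Lemma 2.

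For $|J|\ge2$ choose distinct $i,i'\in J$ with $k_{i'}\le k_i$. Lemmas 2 and 4(a) give
$$\|P_jB_JP_k\|\le C\omega_J\Delta_J\,2^{k_{i'}}a_i(k)\,2^{-|j-k|/2}.$$
With $t=k_{i'}-m_i(j)$, it remains to show that
$$t+s\big(\theta(j)-\theta(k)\big)-\tfrac12|j-k|\le-\tfrac s2|j-k|. \tag{9}$$
This is clear if $t\le0$. Let $t>0$, and write $|j-k|=y+z$, where $y$ is the contribution of $i$ and $i'$. Then $y\ge2t$.

The function $\theta$ is a sum of maxima over groups of stations, namely $U$ and the singletons outside $U$. A group containing $i$ or $i'$ lies in $\mathcal N_i$, so it contributes at most $-t$ to $\theta(j)-\theta(k)$. The other groups together contribute at most $z$. The left side of (9) is thus at most
$$(1-s)t+sz-\tfrac12(y+z)\le-\tfrac s2y-(\tfrac12-s)z.$$
This proves (9), and hence (8).

*Summing the defects.* By (8), Schur's test, the definition of $\varepsilon_i$ and Cauchy–Schwarz,
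$$|\langle g,\hat Bf\rangle|\le C_s\,\delta\Big(\sum_j\|P_jg\|^2\sum_i\varepsilon_i^2b_i(j)^2\Big)^{1/2}\|\nabla f\|.$$
Fix $j$, and write $X=X(j)$ and $M=\sum_{l\in X}4^{j_l}$. We split the sum over $i$ into three classes. Only the first occurs if $U$ consists of all stations.

- If $\mathcal N_i$ meets $U$, then $\operatorname{dist}(i,U)\le K$ and $b_i^2\le1+M$. These stations contribute at most $C\varepsilon(U)^2(1+M)$.
- If $\mathcal N_i$ meets $X$ but not $U$, then $b_i^2\le\sum_{l\in X,\,|l-i|\le K}4^{j_l}$. These contribute at most $C\eta^2M$.
- Otherwise $m_i(j)=0$, and Lemma 6(b) gives
$$b_i^2\le e^{-\gamma\sqrt{\operatorname{dist}(i,U)}}+\sum_{l\in X}e^{-\gamma\sqrt{|i-l|}}.$$
These contribute at most $\varepsilon(U)^2+C_s\eta^2|X|$, and $|X|\le M$.

The total is at most $C_s(\varepsilon(U)^2+\eta^2M)$. Since $\delta^2M\le\sum_la_l(j)^2$, (7) follows from (5). ∎

### 4.4 Main result: an error bound in terms of the defects

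We now fix $s$ so small that the constant $Cs$ in (6) is at most $c_1/2$. Then $s$, $\gamma$ and $C_s$ depend only on $K$.

**Theorem 1.** *Let Assumptions 1–3 hold, and suppose $(\sum_i\varepsilon_i^2)^{1/2}\le c$. Then $R$ is positive recurrent and*
$$\|\pi/\bar\pi-1\|\le C\Big(\sum_i\varepsilon_i^2\Big)^{1/2}.$$

**Theorem 2.** *Let Assumptions 1–4 hold, and suppose $\max_i\varepsilon_i\le c$. Then $R$ is positive recurrent, and $\chi_U\le C\varepsilon(U)$ whenever $\varepsilon(U)\le c$. For every $U$,*
$$\|\pi_U-\bar\pi_U\|_{TV}\le C\varepsilon(U)\le C\sqrt{|U|}\,\max_i\varepsilon_i .$$

*Proof of Theorems 1 and 2.* Suppose first that $\eta$ is below a small constant. By Lemmas 5 and 7,
$$-\langle f,\hat Lf\rangle\ge c_1\|\nabla f\|^2\qquad\text{if }\bar Ef=0. \tag{10}$$
Since $W1=1$ and $G^*1=0$, (7) gives
$$|\langle1,\hat Lf\rangle|=|\langle1,\hat Bf\rangle|\le C\delta\,\varepsilon(U)\|\nabla f\|.$$
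Apply the Lax–Milgram lemma on the mean-zero functions, with norm $\|\nabla\cdot\|$. It yields $g$ with $\bar Eg=0$ and
$$\langle1+g,\hat Lf\rangle=0,\qquad\|\nabla g\|\le C\delta\,\varepsilon(U).$$
The equation holds for all $f$, because $\hat L1=0$.

Put $h=1+Wg$. Then $\langle h,Lf\rangle=0$ for all $f$, so $h\bar\pi$ is a summable signed invariant measure of total mass one. Let $P$ be a uniformization of $L$. Then $|h\bar\pi|\le|h\bar\pi|P$, and both sides have the same mass, so $|h\bar\pi|$ is invariant too. By irreducibility, $R$ is positive recurrent and $h\bar\pi=\pi$.

The marginal density is $h_U=\pi_U/\bar\pi_U=\sum_{X(j)\subset U}P_jh$. For these $j$ we have $\Theta(j)=\max_ij_i$. By (5),
$$\sum_{j\ne0,\ X(j)\subset U}4^{(1-s)\max_ij_i}\|P_jh\|^2\le C\delta^{-2}\|\nabla g\|^2\le C\varepsilon(U)^2. \tag{11}$$
In particular $\chi_U\le C\varepsilon(U)$. Taking for $U$ the set of all stations proves Theorem 1.

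Under Assumption 4 we have $\sum_ie^{-\gamma\sqrt{\operatorname{dist}(i,U)}}\le C|U|$, so $\varepsilon(U)\le C\sqrt{|U|}\max_i\varepsilon_i$. If $\max_i\varepsilon_i$ is small enough, the argument therefore applies to a single station, which gives positive recurrence. It also applies to every $U$ with $\varepsilon(U)\le c$. For the remaining $U$ the total variation bound is trivial. ∎

## 5 Generalization and variations

### 5.1 Boundary perturbations

Theorems 1 and 2 require no second walk $\bar R$. We now return to the setting of [12], in which one is given.

**Theorem 3.** *Let $\bar R$, with rates $\bar p_\alpha$, and its stationary distribution $\bar\pi$ satisfy Assumptions 1–4. Let $R$ satisfy Assumption 1 with the same events, some of which may have rate zero in $\bar R$. Suppose that $p_\alpha(n)=\bar p_\alpha(n)$ whenever all stations of $I_\alpha$ are at inner levels, and that*
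$$\sum_{\alpha:\,i\in I_\alpha}|p_\alpha-\bar p_\alpha|\le\varepsilon\qquad\text{for all }i.$$
*If $\varrho\varepsilon\le c$, then $R$ is positive recurrent, and for all $U$ and $i$,*
$$\|\pi_U-\bar\pi_U\|_{TV}\le C\varrho\varepsilon\sqrt{|U|},\qquad|E_\pi n_i-\bar En_i|\le C\varrho\varepsilon\,\bar En_i .$$

*Proof.* We first adjust $\bar\pi$ in the boundary layers. Let $x_i(n)$ and $y_i(n)$ be the rates at which $R$ moves station $i$ from $n$ to $n+1$ and from $n+1$ to $n$, averaged over the other stations under $\bar\pi$. Then $v_{\{i\}}=x_i-w_iy_i$.

For $\bar R$, stationarity gives $\bar x_i=w_i\bar y_i$. Applying (1) to $\mathbf 1[n_i>n]$ shows that $\bar x_i,\bar y_i\ge c$. On every edge, $x_i-\bar x_i$ and $y_i-\bar y_i$ are $O(\varepsilon)$. On inner edges they are $O(\varepsilon\varrho\delta)$. Indeed, another station $l$ must then be in its boundary layer, which has probability $O(\delta_l)$ by Lemma 1(b) with $f=1$.

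Define $\tilde\pi_i$ by the ratios $r_i$ on inner edges and $x_i/y_i$ on the others. Then $R$ and $\tilde\pi=\prod_i\tilde\pi_i$ satisfy Assumptions 1–4 with $2K$ in place of $K$, and with the same $\delta_i$. The ratio $\tilde\pi_i/\bar\pi_i$ is $1+O(\varepsilon)$ and is constant on inner levels. Hence $\|\tilde\pi_i-\bar\pi_i\|_{TV}=O(\varepsilon\delta_i)$. Averaging under $\tilde\pi$ instead of $\bar\pi$ thus changes $x_i$ and $y_i$ by $O(\varepsilon\varrho\delta)$. For the pair $(R,\tilde\pi)$ we conclude that $\Delta_{\{i\}}=O(\varepsilon\varrho\delta)$.

Next consider $|J|\ge2$. In the proof of Lemma 4, $v_J$ is a sum of rates multiplied by products of the numbers $t$ and the functions $v$ of Lemma 3. On passing from $\bar\pi$ to $\tilde\pi$, each $t$ and each $T^*1$ changes by $O(\varepsilon)$, and each function (4) by a factor $1+O(\varepsilon)$. So each $v$ changes by $O(\varepsilon)$. For $(\bar R,\bar\pi)$ all $v_J$ vanish. Therefore $\sum_{J\ni i}\Delta_J=O(\varepsilon)$ for $(R,\tilde\pi)$, and altogether $\varepsilon_i\le C\varrho\varepsilon$.

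Theorem 2 now applies to $(R,\tilde\pi)$. Together with
$$\|\tilde\pi_U/\bar\pi_U-1\|^2\le(1+C\varepsilon^2)^{|U|}-1,$$
it gives positive recurrence and the total variation bound.

Finally, under $\tilde\pi$ the mean of $n_i$ is $(1+O(\varepsilon))\bar En_i$, and its standard deviation is at most $C/\delta_i$ by Lemma 1(a). Also $\bar En_i\ge c/\delta_i$, because every level has mass $O(\delta_i)$ and $\bar\pi_i(0)\le K/(K+1)$. Theorem 2 with $U=\{i\}$ gives the bound on the mean. ∎

The dependence on $\varrho$ in the stability condition is necessary. Take two independent M/M/1 queues with unit service rates and $\delta_1\le\delta_2$. Lower the service rate of the first by $\varepsilon$ while the second is empty. Its long-run capacity becomes $1-\varepsilon\delta_2$, so it is unstable once $\varrho\varepsilon>1$.

### 5.2 Bias terms

The Markov reward approach rests on the bias terms $D_i^t=\nabla_iF^t$, where in continuous time $F^t=\int_0^te^{uL}F\,du$. The estimate (10) bounds them in mean square, without induction.

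**Corollary 1.** *Let the hypotheses of Theorem 1 hold with $U$ the set of all stations, or those of Theorem 2 with $\varepsilon(U)\le c$. If $F\in\ell^2(\bar\pi)$ depends only on $U$, then*
$$\sup_{t\ge0}\Big(\sum_i\|D_i^t\|^2\Big)^{1/2}\le C\delta^{-2}\|\nabla F\|.$$

*Proof.* Let $Q$ be the projection onto mean-zero functions, and put $y(t)=QWe^{tL}F$. Then $y'=Q\hat Ly$. By (10) and (5), $\|y(t)\|\le\|y(0)\|\le C\delta^{-1}\|\nabla F\|$.

The function $Y=QWF^t$ satisfies $Q\hat LY=y(t)-y(0)$. A second use of (10) gives $\|\nabla Y\|\le C\delta^{-1}\|y(0)\|$. Since $\Theta\ge0$, (5) gives $\|\nabla F^t\|\le C\|\nabla Y\|$. ∎

### 5.3 Lower bounds

We first show that the error is also controlled on the faces of the state space.

**Proposition 1.** *Under the hypotheses of Corollary 1, for every station $l\in U$ and every level $\ell$,*
$$\big\|\mathbf 1[n_l=\ell]\,(h_U-1)\big\|\le C\sqrt{\delta_l}\;\chi_U^{1/3}\varepsilon(U)^{2/3}.$$

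*Proof.* By (11),
$$\|P_m^{(l)}(h_U-1)\|\le\min\{\chi_U,\,C2^{-(1-s)m}\varepsilon(U)\}\le C\chi_U^{1/3}\varepsilon(U)^{2/3}\,2^{-8m/15}.$$
By Lemma 1(b), multiplication by $\mathbf 1[n_l=\ell]$ has norm at most $C(2^m\delta_l)^{1/2}$ on the range of $P_m^{(l)}$. Sum over $m$. ∎

If $N_l=\infty$, the face $n_l=0$ has probability of order $\delta_l$. Proposition 1 then shows that this probability has *relative* error $O(\varepsilon(U))$.

**Proposition 2.** *Under the hypotheses of Corollary 1, suppose that all buffers are infinite and $\varrho\le K$. Let $|J|\in\{1,2\}$, and let $U$ contain every $I_\alpha$ that meets $J$. Then*
$$\big(\delta^{|J|-2}\,|\bar Ev_J|\big)^3\le C\,\chi_U\,\varepsilon(U)^2 .$$

*Proof.* Let $\varphi=\prod_{i\in J}(n_i-\bar En_i)$. Lemma 4 gives $\bar E[L\varphi]=\bar Ev_J$, while $\langle h,L\varphi\rangle=0$. Hence
$$\bar Ev_J=-\langle h_U-1,L\varphi\rangle .$$
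Put
$$Z=\sum_{\alpha:\,I_\alpha\cap J\ne\emptyset}|p_\alpha|\sum_{l\in I_\alpha}\mathbf 1[n_l<K],\qquad Y=\sum_{i\in J}|n_i-\bar En_i|.$$
For $i\in J$, the drift $Ln_i$ is a constant plus $O(Z)$. Its mean $\bar Ev_{\{i\}}$ and $\bar EZ$ are both $O(\delta)$, so $|Ln_i|\le C(\delta+Z)$. This bounds $L\varphi$ when $|J|=1$. When $|J|=2$, the product rule gives $|L\varphi|\le C(1+\delta Y+ZY)$.

We have $\|Y\|\le C/\delta$, $\|\mathbf 1[n_l<K]\|\le C\delta^{1/2}$ and $\|\mathbf 1[n_l<K]Y\|\le C\delta^{-1/2}$. Apply Cauchy–Schwarz, using Proposition 1 for the terms containing $Z$. Since $\chi_U\le C\varepsilon(U)$, this gives
$$|\bar Ev_J|\le C\delta^{2-|J|}\chi_U^{1/3}\varepsilon(U)^{2/3}. \qquad∎$$

## 6 Examples

### 6.1 Joint departures

Take the walk of Section 3 with $1/10\le\lambda/\mu<1$. The assumptions hold with an absolute constant $K$. Insert (3) in Theorem 1, and in Proposition 2 with $J=\{1,2\}$. If $|\mu^*-\mu/2|\le c$, we obtain
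$$c\,|\mu^*-\mu/2|\ \le\ \|\pi/\bar\pi-1\|\ \le\ C\,|\mu^*-\mu/2| .$$
The error is thus exactly of the order of the perturbation, at every load in this range.

### 6.2 Jackson networks with blocking

Let a customer move from a nonempty station $i$ to station $l$ at rate $\mu_{il}$, unless $l$ is full. The index $0$ denotes the outside, which is never empty or full. Let $r_0=1$, and let the $r_i$ solve the traffic equations
$$\sum_{l\ge0}z_{li}=0,\qquad z_{li}=r_l\mu_{li}-r_i\mu_{il}.$$
The usual approximation truncates Jackson's formula, taking $\bar\pi_i(n)$ proportional to $r_i^n$. At a finite buffer $r_i\ge1$ is allowed. Suppose that Assumptions 1–4 hold.

Under $\bar\pi$, the net flow from $x+e_i$ to $x+e_l$ is $\bar\pi(x)z_{il}$. So (2) gives
$$v_{\{i\}}=-\sum_{l\ge1}z_{li}\,\bar\pi_l(N_l),\qquad v_{\{i,l\}}(n)=z_{il}\big(y_l(n_l)-y_i(n_i)\big),$$
where $y_i(n)=\sum_{m\ge N_i-n}\bar\pi_i(m)\in[0,1]$. For an infinite buffer, $y_i$ and $\bar\pi_i(N_i)$ are zero. All other defects vanish, and therefore
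$$\varepsilon_i\le C\varrho\sum_{l\ge1}|z_{il}|.$$
By Theorem 2, every mean queue length has relative error at most $C\varrho\max_i\sum_{l\ge1}|z_{il}|$, provided this quantity is small. The formula is exact when the internal routing is reversible. Near that case its error grows at most linearly in the imbalance of the flows, for any number of stations and any buffer sizes with bounded $\varrho$.

## 7 Discussion

Near product form, stability and accuracy can be read off from closed-form defects, with constants that survive heavy traffic, large buffers and high dimension. The bounds hold for every $\bar\pi$ satisfying Assumption 3. One may therefore choose $\bar\pi$ by minimizing the defects, without constructing a perturbed walk.

The results have limits. The constants are not numerical, so for a specific instance a linear program such as that of [12] remains the practical source of bounds. In particular, we do not claim that the value $\mu^*=0.4\mu$ used there lies within our threshold. We obtain no uniform relative bound on the probability that several stations are empty at once. Finally, a tandem line with no intermediate exchange with the outside satisfies Assumption 2 only with $K$ growing in its length. Whether a bound independent of the length holds for such lines remains open.
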